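\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\risk}{\mathcal{R}_n}
\newcommand{\ind}{\mathbb{I}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}

\title{Optimal error probabilities for dating a structural break\\
in stochastic regression with a long-memory covariate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how small one can make the probability of misdating a structural break by more than $k$ periods, in a nonparametric location-scale regression whose bounded covariate is a transformed linear process. The answer is decided at the two ends of the covariate range. If the regimes differ at both ends, the optimal probability is exponentially small in $k$. If they agree at an end and the covariate has Gaussian long memory of index $\alpha\in(0,1)$, its logarithm has order $-k^{\alpha}\log k$, and we find the exact constant. The constant involves the order of contact of the regimes at that end, but neither the size of the break nor the noise law. With heavy-tailed innovations the optimal probability is a power of $k$, even under short memory, and we find the exact exponent. One rank-based procedure attains both limits without knowing the regression functions, the noise law or the dependence of the covariate.
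\end{abstract}

\section{Introduction}

Once a structural break has been detected in a time series, one wants its date and a margin of error. We study this problem in the location-scale model
\begin{equation}\label{eq:intro}
Y_t=\mu(X_t)+\sigma(X_t)\epsilon_t ,
\end{equation}
where the functions $\mu$ and $\sigma$ change at an unknown time. For this model, \citet{roy} developed tests that compare the two regimes locally in $x$, together with a consistency result for the estimated date. Their framework brings together a bounded covariate, long-range dependence with possibly heavy-tailed innovations, and breaks that affect only part of the covariate range. This combination raises a question that they do not pursue. A break leaves no trace while the covariate stays where the regimes agree, and a persistent covariate can stay there for a long time. How reliably can such a break be dated?

One stream of literature concerns rates of convergence. \citet{yang} and \citet{mohr} estimated a break in a nonparametric regression under mixing conditions, the latter with an error of $O_P(1)$ periods. More recently, \citet{luo} obtained minimax localization rates for changes in the moments of dependent data. For a change in the marginal law, \citet{benhariz} proved that the error remains $O_P(1)$ under long-range dependence. For a break of fixed size, therefore, the rate does not reveal any cost of long memory.

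A second stream studies the probability of a large error. Minimax large deviation bounds for changepoints were obtained by \citet{korostelev} and \citet{puhalskii}, and \citet{he} derived exact exponents when the two laws are learned from training sequences. Distribution-free confidence sets were constructed by \citet{hore}. These works assume independent or exchangeable observations within each regime. We know of no result that identifies even the order of the optimal error probability in \eqref{eq:intro} for a long-memory covariate.

The closest probabilistic work concerns the probability that a stationary Gaussian process stays positive. For correlations decaying like $k^{-\alpha}$, \citet{dembo} showed that its logarithm has order $-k^\alpha\log k$. \citet{ffm} recently found the constant, extending the theorem of \citet{bdz} on the free field. Our Gaussian analysis borrows from \citet{ffm} the shift along an equilibrium potential, the splitting of the spectrum, and the use of the decoupling inequality of \citet{kls}. Their theorem does not answer our question, for two reasons. The covariate can avoid the informative region on either side, so the relevant event is not convex. Also, information may fade gradually towards an end of the range, and this changes the constant. In the heavy-tailed case we use the familiar principle of one large innovation; see \citet{wang} for its role in long-memory moving averages.

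Our contribution is to determine the optimal error probability, with the exact constant in the exponent for Gaussian innovations and the exact power for heavy-tailed ones. The lower bounds hold for estimators that know everything except the date. The upper bounds are attained by an estimator whose only inputs are the data and the tolerance $k$. They hold whenever $k\to\infty$ and $k=o(n)$, and require no moments of the noise.

Section~\ref{sec:framework} sets out the model. Section~\ref{sec:theory} states the results and constructs the estimator. Section~\ref{sec:examples} gives examples and Section~\ref{sec:conclusion} discusses the scope of the results. All proofs are in the supplementary materials that follow the references.

\section{Mathematical framework}\label{sec:framework}

\paragraph{Notations}
We write $u\sim v$ if $u/v\to1$, and $u\asymp v$ if $u/v$ is bounded away from $0$ and $\infty$. The Euclidean norm is $|\cdot|$, and $u_+=\max(u,0)$. Time intervals are sets of integers. A dyadic interval has the form $[i2^{-j},(i+1)2^{-j})\subset[0,1)$. Positive constants $c,C$ may change from line to line. They may depend on the model and on auxiliary parameters that have been fixed, but not on $n$, the break date or a window length.

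\medskip
We observe $(X_t,Y_t)$ for $t\in\T=\{1,\dots,n\}$, where
\begin{equation}\label{eq:model}
Y_t=\begin{cases}\mu_1(X_t)+\sigma_1(X_t)\epsilon_t,&t\le\tau,\\
\mu_2(X_t)+\sigma_2(X_t)\epsilon_t,&t>\tau .\end{cases}
\end{equation}
The law of the data is $P_\tau$. We fix $\theta\in(0,1/2)$, and $\max_\tau$ always runs over $\theta n\le\tau\le(1-\theta)n$. The covariate range is scaled to $[0,1]$.

\begin{assumption}\label{as:noise}
The $\epsilon_t$ are iid and independent of $\{X_t\}$. Their density $g$ is positive and continuously differentiable on $\R$, with $\int(1+y^2)g'(y)^2/g(y)\,dy<\infty$.
\end{assumption}

This asks for finite Fisher information for location and scale. It covers the normal law and all Student laws, including the Cauchy law.

\begin{assumption}\label{as:functions}
The functions $\mu_j$ and $\sigma_j>0$ are Lipschitz on $[0,1]$ and do not depend on $n$. The break $\Delta=(\mu_2-\mu_1,\sigma_2-\sigma_1)$ is not identically zero. At each end $i\in\{0,1\}$, the order of contact
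\[
r_i=\lim_{x\to i}\frac{\log|\Delta(x)|}{\log|x-i|}\in[0,\infty]
\]
exists, with $\log0=-\infty$. If $r_i<\infty$, then $\Delta(x)/|\Delta(x)|$ has a limit as $x\to i$.
\end{assumption}

By Taylor's theorem, the conditions at the ends hold for all infinitely differentiable functions. We say that the regimes \emph{meet} at $i$ if $\Delta(i)=0$. In that case $r_i\ge1$ by the Lipschitz property, and otherwise $r_i=0$. Put $r=\max(r_0,r_1)$.

\begin{assumption}\label{as:cov}
Let $Z_t=\sum_{j\ge0}a_j\eta_{t-j}$, with iid innovations $\eta_t$ and $a_0\ne0$. For large $j$, $a_j=l(j)j^{-\kappa}$, where $\kappa>1/2$ and $l$ is positive and slowly varying. One of the following holds.
\begin{itemize}
\item[(G)] $\eta_0$ is standard normal and $\sum_j a_j^2=1$.
\item[(H)] $E\eta_0=0$, and $\eta_0$ has a density $\asymp(1+|y|)^{-q-1}$ on $\R$, for some $q>2$.
\end{itemize}
The covariate is $X_t=\chi(Z_t)$ with $\chi=F^{-1}\circ F_Z$. Here $F_Z$ is the distribution function of $Z_0$, and $F$ is a distribution function on $[0,1]$ with density bounded away from $0$ and $\infty$.
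\end{assumption}

For $\kappa\le1$, $Z_t$ is the long-memory example of \citet[Section S1]{roy}. The increasing map $\chi$ gives it the bounded range and positive density that their framework requires. Under (G) with $\kappa<1$, the correlation $\rho(k)=E(Z_0Z_k)$ is regularly varying with index $-\alpha$, where $\alpha=2\kappa-1\in(0,1)$; see \citet[Chapter 2]{pt}.

\section{Theory}\label{sec:theory}

Our object is the optimal error probability at tolerance $k$,
\[
\risk(k)=\inf_{\widetilde\tau}\max_\tau P_\tau\big(|\widetilde\tau-\tau|>k\big).
\]
The infimum runs over all estimators, including those that use the true $\mu_j,\sigma_j,g$ and the law of the covariate. Assumptions~\ref{as:noise}--\ref{as:cov} hold throughout. Limits are taken as $n\to\infty$ along any sequence of integers $k=k_n\to\infty$ with $k=o(n)$.

\subsection{Limits of localization}

We first record two cases in which the error probability behaves as for independent data.

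\begin{proposition}\label{prop:exp}
Suppose that the regimes meet at neither end, or that (G) holds with $\kappa>1$. Then $-\log\risk(k)\asymp k$.
\end{proposition}

Thus the curves may cross, or coincide on an interior interval, without affecting the exponential decay. Contact at an end is different. For $\alpha\in(0,1)$, define
\[
c_\alpha=\frac{\cos(\pi\alpha/2)}{\pi}\,
\frac{\Gamma\big(\frac{1+\alpha}2\big)^2}{\Gamma(1+\alpha)} ,
\]
which is the capacity of $[0,1]$ for the kernel $|x-y|^{-\alpha}$.

\begin{theorem}\label{thm:G}
Suppose that (G) holds with $\kappa<1$ and that the regimes meet at one or both ends. Then, with $1/\infty=0$,
\[
-\log\risk(k)\sim(1-\alpha)\Big(1+\frac1{2r}\Big)\,c_\alpha\,\frac{\log k}{\rho(2k)} .
\]
\end{theorem}

The formula has the following interpretation. Raising $Z_t$ by $h$ over $2k$ periods costs $c_\alpha h^2/\{2\rho(2k)\}$ on the logarithmic scale. The information about the date that remains in those periods is roughly $k\exp\{-rh^2/(1+2r)\}$. The two quantities balance when $h^2\approx(2+1/r)(1-\alpha)\log k$. The size of the break and the noise law only multiply the information by a constant, so they disappear from the limit.

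With heavy-tailed innovations, one shock can hold the covariate near an end for the whole window.

\begin{theorem}\label{thm:H}
Suppose that (H) holds, with any $\kappa>1/2$, and that the regimes meet at one or both ends. Then $\risk(k)=k^{-\gamma+o(1)}$, where
\[
\gamma=\begin{cases}\kappa q,&\text{if they meet at exactly one end},\\[2pt]
\kappa q-\dfrac1{q+1},&\text{if they meet at both ends}.\end{cases}
\]
\end{theorem}

The exponents differ because of later shocks in the opposite direction. If the opposite end is informative, any sufficiently large one reveals the regime. If it is not, the shock must land the covariate in the interior, which is less likely.

\subsection{Test of a candidate date}

To attain these limits without knowing the model, we test whether the data are homogeneous on each side of a candidate date. Inverting a multiscale test is an established device \citep{frick}, as is penalizing the scales \citep{ds}. Our test matches observations with nearby covariates and compares their responses through
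\[
\psi_1(y,y',y'')=\ind\{y>y'\}-\tfrac12,\qquad
\psi_2(y,y',y'')=\ind\{y>\max(y',y'')\}-\tfrac13 .
\]
Together, these kernels detect every change of location and scale, even for asymmetric noise (Lemma~\ref{lem:reg}).

A \emph{comparison} consists of disjoint nonempty time intervals $I,J\subset\T$, a width $b\in\{1,\frac12,\frac14,\dots\}$, a dyadic interval $B$ of length at least $b$, and an index $i\in\{1,2\}$. Divide $B$ into dyadic \emph{cells} of length $b$. For each cell, list in increasing order the times in $I$, and the times in $J$, at which $X_t$ is in the cell. Match the first time from $I$ with the first two from $J$, the second with the next two, and so on while possible. Pooling the cells gives $M$ disjoint triples $(t,t',t'')$. Let $\bar\psi$ be the average of $\psi_i(Y_t,Y_{t'},Y_{t''})$ over them, and put
\[
Q=2M\big(|\bar\psi|-b\log M\big)_+^2 ,
\]
with $Q=0$ if $M=0$. The term $b\log M$ absorbs the bias from imperfect matching.

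For $s\in\T$, let $\mathcal C(s,m)$ be the set of comparisons for which $b\ge1/m$, and $I\cup J$ is contained in $(s-m,s]$ or in $(s,s+m]$. The evidence against the date $s$ is
\[
T(s)=\max_{2\le m\le n}\ \max_{\mathcal C(s,m)}\ \{Q-8\log m\}.
\]

\begin{proposition}\label{prop:null}
There is a constant $u_0$, depending only on $g$ and the $\mu_j,\sigma_j$, such that for all $n\ge4$, all $\tau$ and all $u\ge u_0$,
\[
P_\tau\big(T(\tau)>u\mid X_1,\dots,X_n\big)\le11e^{-u}.
\]
\end{proposition}

Hence $\{s:T(s)\le u\}$ is a confidence set for $\tau$ along every covariate path. The bound has no factor depending on $n$, which allows $k$ to grow arbitrarily slowly.

\subsection{Localization algorithm}

With ties broken in any fixed way, define
\[
\widehat\tau_k=\argmax_{s\in\T}\ \min_{s'\in\T:\,|s'-s|>k}T(s'),
\qquad
\widehat\tau=\argmin_{s\in\T}T(s).
\]
The first estimator places a window of radius $k$ so that all dates outside it are rejected as strongly as possible. Let $D$ be the diameter of $\{s:T(s)\le T(\tau)\}$. If $D\le2k$, some window of radius $k$ covers this set. The maximum defining $\widehat\tau_k$ then exceeds $T(\tau)$, so the selected window contains $\tau$. Therefore
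\begin{equation}\label{eq:chain}
\risk(k)\le\max_\tau P_\tau(|\widehat\tau_k-\tau|>k)\le\max_\tau P_\tau(D>2k).
\end{equation}

\begin{theorem}\label{thm:adapt}
Theorems~\ref{thm:G} and~\ref{thm:H} remain true when $\risk(k)$ is replaced by either of the other two quantities in \eqref{eq:chain}.
\end{theorem}

On this scale, nothing is lost by not knowing the functions, the noise law, the memory of the covariate, or which of (G) and (H) holds. Since $|\widehat\tau-\tau|\le D$, the estimator $\widehat\tau$ achieves the same reliability at twice the tolerance, without using $k$.

\begin{corollary}\label{cor}
(i) In Theorem~\ref{thm:G}, suppose that $\rho(k)\sim c_\rho k^{-\alpha}$. If $u\to\infty$ and $u=o(n^\alpha\log n)$, the smallest $k$ with $\risk(k)\le e^{-u}$ is asymptotic to
\[
\frac12\left\{\frac{\alpha c_\rho}{(1-\alpha)(1+\frac1{2r})c_\alpha}\cdot\frac u{\log u}\right\}^{1/\alpha}.
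\]
(ii) In Theorem~\ref{thm:H}, $\max_\tau E_\tau|\widehat\tau-\tau|^p$ is bounded in $n$ for $0<p<\gamma$. For $p>\gamma$, the maximal $p$th absolute moment of the error of every estimator tends to infinity.
\end{corollary}

\section{Illustrations}\label{sec:examples}

Table~\ref{tab} evaluates the results for four simple breaks. In each row, the function that is not mentioned stays unchanged. A shift of the intercept falls under Proposition~\ref{prop:exp} instead.

\begin{table}[ht]
\centering
\caption{The factor in Theorem~\ref{thm:G} and the exponent in Theorem~\ref{thm:H}.}\label{tab}
\begin{tabular}{lccc}
\toprule
Break&$r$&$1+1/(2r)$&$\gamma$\\
\midrule
Slope: $\mu_2-\mu_1=cx$&$1$&$3/2$&$\kappa q$\\
Variance: $\sigma_j^2=1+c_jx^2$, $c_1\ne c_2$&$2$&$5/4$&$\kappa q$\\
Threshold: $\mu_2-\mu_1=c(x-\frac12)_+$&$\infty$&$1$&$\kappa q$\\
Curvature: $\mu_2-\mu_1=cx(1-x)$&$1$&$3/2$&$\kappa q-1/(q+1)$\\
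\bottomrule
\end{tabular}
\end{table}

Let $Z_t$ be FARIMA$(0,0.3,0)$, so that $\kappa=0.7$ and $\alpha=0.4$. With Gaussian innovations, the margin needed for confidence $1-e^{-u}$ has order $(u/\log u)^{2.5}$ for all four breaks, against order $u$ for an intercept shift. Asymptotically, a threshold break of any size needs a margin $(3/2)^{2.5}\approx2.76$ times as wide as a slope break of any size. With $t_3$ innovations, the slope break has $\gamma=2.1$ and can be dated with bounded mean squared error. The curvature break has $\gamma=1.85$ and cannot. In all four cases, under either innovation law, the error of $\widehat\tau$ is $O_P(1)$.

\section{Concluding remarks}\label{sec:conclusion}

A persistent covariate leaves the typical dating error bounded but changes its tail. We have determined that tail on the logarithmic scale, and shown that a rank procedure matches an estimator that knows the model.

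The results concern one break of fixed size and an exogenous covariate. They are not uniform over shrinking breaks. We expect the Gaussian limit to be approached slowly, because the size of the break is negligible only relative to $\log k$. The statistic $T$ is computable in polynomial time, but we have not optimized it or studied it numerically. We make no claim that it attains the exponential order in Proposition~\ref{prop:exp}. The Gaussian case $\kappa=1$ with contact at an end, and innovation tails between (G) and (H), remain open.

\newpage
\begin{center}{\Large\bf Supplementary materials}\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{A note on the known results used}

\paragraph{Decoupling.}
Let $W$ be a centred stationary Gaussian sequence with variance $v>0$ and covariances $\int_{-\pi}^\pi e^{\mathrm{i}jx}f(x)\,dx$, where $f\le R$. Put $p=2\pi R/v$. The covariance matrices of $W$ are at most $pv$ times the identity. Hence \citet[Theorem 1(i)]{cdp} gives, for measurable $f_t\ge0$,
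\begin{equation}\label{eq:dec}
E\prod_{t=1}^\ell f_t(W_t)\le\prod_{t=1}^\ell\{Ef_t(W_0)^p\}^{1/p}.
\end{equation}

\paragraph{Gaussian concentration.}
Let $\Psi$ be the maximum of finitely many centred, jointly Gaussian variables with variances at most $v$. The Borell--TIS inequality \citep{borell} states that
\begin{equation}\label{eq:borell}
P(\Psi>E\Psi+x)\le e^{-x^2/(2v)},\qquad x>0.
\end{equation}

\paragraph{Truncated martingales.}
Let $\Upsilon_s$ be countably many martingale differences whose conditional variances sum to at most a constant $v$. Then \citep{fn,freedman}
\begin{equation}\label{eq:fn}
P\Big(\sum_s\Upsilon_s\ge x,\ \sup_s\Upsilon_s\le x/R\Big)\le(eRv/x^2)^R,\qquad x,R>0.
\end{equation}
Indeed, with $y=x/R$ and $\nu>0$, successive conditioning and Fatou's lemma give $E\exp\{\nu\sum_s(\Upsilon_s\wedge y)\}\le\exp\{v(e^{\nu y}-1)/y^2\}$. Now apply Markov's inequality with $e^{\nu y}=1+xy/v$.

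\paragraph{Equilibrium density.}
The probability density $\varphi$ on $(0,1)$ proportional to $\{x(1-x)\}^{(\alpha-1)/2}$ satisfies \citep[Chapter II]{landkof}
\begin{equation}\label{eq:riesz}
\int_0^1|x-y|^{-\alpha}\varphi(x)\,dx=1/c_\alpha,\qquad y\in[0,1].
\end{equation}

\section{Proofs}

Let $p_{j,x}$ be the density of $\mu_j(x)+\sigma_j(x)\epsilon_0$, and define
\[
V(x)=-\log\int\sqrt{p_{1,x}p_{2,x}},\qquad
\mathcal V_\ell=\sum_{t=1}^\ell V(X_t),\qquad
N_\ell(B)=\sum_{t=1}^\ell\ind\{X_t\in B\}.
\]
Write $\F_t=\sigma(\eta_s:s\le t)$. Let $H^j(x)\in\R^2$ be the mean of $(\psi_1,\psi_2)(Y,Y',Y'')$ for independent $Y\sim p_{j,x}$ and $Y',Y''\sim p_{3-j,x}$. Call a set $B$ \emph{$\delta$-separating} if, for each $j\in\{1,2\}$, some coordinate of $H^j$ is at least $\delta$ throughout $B$ or at most $-\delta$ throughout $B$.

Lemmas~\ref{lem:reg}--\ref{lem:red} reduce the statistical problem to the behaviour of $\mathcal V_\ell$ and $N_\ell$. Lemmas~\ref{lem:w} and~\ref{lem:occ} concern (G), and Lemma~\ref{lem:H} concerns (H).

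\begin{lemma}\label{lem:reg}
(i) There is $L$ such that $\int|p_{j,x}-p_{j,x'}|\le L|x-x'|$. The function $V$ is continuous, vanishes exactly where $\Delta$ does, and satisfies $V\le C|\Delta|^2$.

(ii) If $\Delta(x_0)\ne0$, a neighbourhood of $x_0$ in $[0,1]$ is $\delta$-separating for some $\delta>0$.

(iii) If $r<r'<\infty$, then $[d,2d)$ and $[1-2d,1-d)$ are $d^{r'}$-separating for all small $d>0$.
\end{lemma}

\begin{proof}
(i) By Assumption~\ref{as:noise}, the partial derivatives of $\{s^{-1}g((y-m)/s)\}^{1/2}$ in $m$ and $s$ have $L^2(dy)$ norm at most $C/s$. So the Hellinger distance is Lipschitz in $(m,s)$ on $s\ge\min_{j,x}\sigma_j(x)$. We also have $\int|p-p'|\le2\|\sqrt p-\sqrt{p'}\|_2$ and $1-e^{-V(x)}=\frac12\|\sqrt{p_{1,x}}-\sqrt{p_{2,x}}\|_2^2$. Since $g>0$, the continuous function $e^{-V}$ is bounded away from zero. The assertions follow.

(ii) Let $G$ be the distribution function of $\epsilon=\epsilon_0$. Then $H^j(x)=H((-1)^j\Delta(x)/\sigma_{3-j}(x))$, where
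\[
H_i(u,v)=E\{G(u+(1+v)\epsilon)^i-G(\epsilon)^i\},\qquad v>-1,\quad i=1,2.
\]
By Cauchy--Schwarz, $g'$ and $(yg)'$ are integrable, so $(1+|y|)g(y)$ is bounded. Dominated convergence shows that $H$ is continuously differentiable.

We claim that $H$ vanishes only at the origin. Put $A_\pm(y)=G(u+(1+v)y)\pm G(y)$, so that $H_1=EA_-(\epsilon)$ and $H_2=EA_-(\epsilon)A_+(\epsilon)$. If $v=0$ and $u\ne0$, then $A_-$ has a strict sign and $H_1\ne0$. If $v\ne0$, then $A_-$ vanishes and changes sign exactly at $y_0=-u/v$, while $A_+$ is strictly increasing. Hence
\[
H_2-A_+(y_0)H_1=E\big[A_-(\epsilon)\{A_+(\epsilon)-A_+(y_0)\}\big]\ne0 .
\]
This proves the claim, and (ii) follows by continuity.

(iii) The Jacobian determinant of $H$ at the origin is
\[
2\Big(\int g^2\int yGg^2-\int yg^2\int Gg^2\Big)
=\iint(y-y')\{G(y)-G(y')\}g(y)^2g(y')^2\,dy\,dy'>0 .
\]
If $\Delta(i)=0$ at an end $i$, Assumption~\ref{as:functions} therefore shows that $H^j(x)/|\Delta(x)|$ tends to a nonzero vector as $x\to i$. Since $|\Delta(x)|=|x-i|^{r_i+o(1)}$ and $r_i<r'$, the assertion holds at that end. If $\Delta(i)\ne0$, use (ii).
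\end{proof}

\begin{lemma}\label{lem:sand}
For large $n$, $\ \frac14Ee^{-2\mathcal V_{2k+1}}\le\risk(k)\le2Ee^{-\mathcal V_{k+1}}$.
\end{lemma}

\begin{proof}
Take admissible dates $\tau$ and $\tau'=\tau+2k+1$. No estimate is within $k$ of both. Let $p,p'$ be the corresponding densities of the responses given the covariates. The two conditional error probabilities sum to at least
\[
\int p\wedge p'\ge\frac12\Big(\int\sqrt{pp'}\Big)^2
=\frac12\exp\Big\{-2\sum_{\tau<t\le\tau'}V(X_t)\Big\}.
\]
Expectation and stationarity give the lower bound.

For the upper bound, let $\widetilde\tau$ maximize the likelihood with the true functions. If $\widetilde\tau>\tau+k$, then $\prod_{\tau<t\le s}\{p_{1,X_t}(Y_t)/p_{2,X_t}(Y_t)\}^{1/2}\ge1$ for some $s\ge\tau+k+1$. Given the covariates, this product is a nonnegative supermartingale in $s$. By the maximal inequality, the event has conditional probability at most $\exp\{-\sum_{\tau<t\le\tau+k+1}V(X_t)\}$. The event $\widetilde\tau<\tau-k$ is symmetric.
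\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:null}]
Condition on the covariates. The triples in a comparison are disjoint, and each kernel has a range of length one. Hoeffding's inequality gives
\begin{equation}\label{eq:hoef}
P\big(|\bar\psi-E(\bar\psi\mid X)|>x\mid X\big)\le2e^{-2Mx^2}.
\end{equation}
By Lemma~\ref{lem:reg}(i), replacing $X_{t'}$ and $X_{t''}$ by $X_t$ changes the mean of a summand by at most $Lb$. The kernels have mean zero at iid continuous arguments. So $|E(\bar\psi\mid X)|\le Lb$ for comparisons in $\mathcal C(\tau,m)$.

If $\log M<L$, then $Q\le2M\le u_0:=2e^L$. Otherwise \eqref{eq:hoef} gives $P(Q>u\mid X)\le2e^{-u}$. There are two sides, at most $m^2$ choices for each of $I$ and $J$, at most $m$ widths, at most $2m$ intervals $B$, and two kernels. Hence $|\mathcal C(\tau,m)|\le8m^6$. For $u\ge u_0$, the required probability is at most $\sum_{m\ge2}16m^{-2}e^{-u}\le11e^{-u}$.
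\end{proof}

\begin{lemma}\label{lem:red}
Fix $\xi>0$, $\omega\in(0,1)$ and an integer $K\ge1$. Suppose that for each large integer $\ell$ we are given a dyadic width $b\ge1/\ell$, a number $\delta>0$ with $b\log\ell=o(\delta)$, and a union $\B$ of at most two $\delta$-separating dyadic intervals of length at least $b$. Put $M_\ell=\lceil\ell^\xi/\delta^2\rceil$ and
\[
\Pi_\ell=P\{N_\ell(\B)<4M_\ell\}+\sum_{B'}P\{N_{K\ell}(B')<2M_\ell\}+e^{-\ell^\xi/9},
\]
where $B'$ runs over the cells of length $b$ in $\B$. Then there are $C,\ell_0$ such that
\[
\max_\tau P_\tau\{D\ge(1+\omega)\ell\}\le C\sum_{i\ge0}\Pi_{2^i\ell}
\qquad\text{whenever }\ell_0\le\ell\le\theta n/K .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: comparisons across the break.}
Let $j_0=\lceil\omega\ell\rceil$. Consider the windows $(\tau-j,\tau-j+\ell]$ with $j\in\{\min(\ell,ij_0):i=0,1,\dots\}$. There are at most $2+1/\omega$ of them. Put $J_-=(\tau-K\ell,\tau]$ and $J_+=(\tau,\tau+K\ell]$. By stationarity, outside an event of probability $C\Pi_\ell$, every window has at least $4M_\ell$ visits to $\B$, and each of $J_\pm$ has at least $2M_\ell$ visits to every cell of $\B$.

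Fix such a covariate path and a window. The break cuts the window into at most two pieces. One piece $I$ has at least $M_\ell$ visits to one of the intervals $B$ forming $\B$. Let $J$ be whichever of $J_\pm$ lies on the other side of $\tau$. Use the width $b$ and the kernel supplied by the separation of $B$. These choices depend only on the covariates. Writing $n_I(B'),n_J(B')$ for the numbers of visits, we have
\[
\ell\ge M=\sum_{B'\subset B}\min\{n_I(B'),\lfloor n_J(B')/2\rfloor\}\ge M_\ell,
\qquad |E(\bar\psi\mid X)|\ge\delta-Lb .
\]
For large $\ell$, $b(L+\log\ell)\le\delta/2$. By \eqref{eq:hoef} with $x=\delta/4$, this comparison satisfies $Q\ge M\delta^2/8\ge\ell^\xi/8$, except with probability $2e^{-\ell^\xi/8}$. Thus, outside an event of probability $C\Pi_\ell$, every window yields such a comparison.

\emph{Step 2: one scale.}
Suppose in addition that $(1+\omega)\ell\le D\le\ell^3$. Let $s_1\le\tau\le s_2$ be the extreme points of $\{s:T(s)\le T(\tau)\}$, so that $s_2-s_1\ge\ell+j_0$. The window with $j=\min\{\ell,j_0\lfloor(\tau-s_1)/j_0\rfloor\}$ is contained in $(s_1,s_2]$. If its piece $I$ precedes the break, its comparison belongs to $\mathcal C(s_1,\tau-s_1+K\ell)$. Otherwise it belongs to $\mathcal C(s_2,s_2-\tau+K\ell)$. In both cases
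\[
T(\tau)\ge\max\{T(s_1),T(s_2)\}\ge\ell^\xi/8-8\log(\ell^3+K\ell)>\ell^\xi/9 .
\]
Proposition~\ref{prop:null} now gives $P_\tau\{(1+\omega)\ell\le D\le\ell^3\}\le C\Pi_\ell$.

\emph{Step 3: all scales.}
Apply this bound to $\ell_i=2^i\ell$, up to the first $i$ with $\ell_i^3\ge n$. For large $\ell_0$, these lengths are at most $\max(\ell,2n^{1/3})\le\theta n/K$, and consecutive ranges $[(1+\omega)\ell_i,\ell_i^3]$ overlap. Since $D\le n$, summation completes the proof.
\end{proof}

In the next two lemmas, (G) holds with $\kappa<1$. Put
\[
\Lambda(\ell)=\frac{c_\alpha\log\ell}{\rho(\ell)},\qquad
\lambda^*=(1-\alpha)\Big(1+\frac1{2r}\Big).
\]
The function $\Lambda$ is regularly varying with index $\alpha$. Theorem~\ref{thm:G} asserts that $-\log\risk(k)\sim\lambda^*\Lambda(2k)$.

\begin{lemma}\label{lem:w}
Fix $\omega\in(0,1)$. For large $\ell$, there is a probability vector $(w_1,\dots,w_\ell)$ with $w_t\le C/\ell$ such that, for $1\le t\le\ell$,
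\[
(1-\omega)\frac{\rho(\ell)}{c_\alpha}\le\sum_sw_s\rho(t-s)\le\sum_sw_s|\rho(t-s)|\le(1+\omega)\frac{\rho(\ell)}{c_\alpha}.
\]
\end{lemma}

\begin{proof}
As $R\uparrow\infty$, the continuous functions $y\mapsto\int|x-y|^{-\alpha}(\varphi(x)\wedge R)\,dx$ increase to $1/c_\alpha$ on $[0,1]$, by \eqref{eq:riesz}. Dini's theorem makes the convergence uniform. After normalization, we obtain a continuous probability density $\varphi_0$ on $[0,1]$ whose potential is within $\omega/(2c_\alpha)$ of $1/c_\alpha$ on $[0,1]$. Take $w_s$ proportional to $\varphi_0(s/\ell)$.

Fix $\nu\in(0,1)$. The uniform convergence theorem and Karamata's theorem \citep{bgt} give
\[
\max_{\nu\ell\le j\le\ell}\Big|\frac{\rho(j)}{\rho(\ell)}-\Big(\frac j\ell\Big)^{-\alpha}\Big|\to0,
\qquad
\frac1{\ell\rho(\ell)}\sum_{|j|\le\nu\ell}|\rho(j)|\to\frac{2\nu^{1-\alpha}}{1-\alpha}.
\]
Use Riemann sums on $|s-t|>\nu\ell$, and then let $\nu\to0$. Both sums in the lemma, divided by $\rho(\ell)$, differ from $\int|x-t/\ell|^{-\alpha}\varphi_0(x)\,dx$ by $o(1)$, uniformly in $t$.
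\end{proof}

\begin{lemma}\label{lem:occ}
Fix $\lambda,\beta,\omega>0$ with $\beta+\omega<1-\alpha$, and put $h=\sqrt{2\lambda\log\ell}$. For large $\ell$, every Borel set $B$ with
\[
\inf_{|z|\le h}P\{\chi(Z_0+z)\in B\}\ge\ell^{-\beta}
\]
satisfies $P\{N_\ell(B)<\ell^{1-\beta-\omega}\}\le\exp\{-(1-\omega)\lambda\Lambda(\ell)\}$.
\end{lemma}

\begin{proof}
Let $f$ be the spectral density of $Z$. Choose $R$ so large that $v=\int(f\wedge R)\le1$ satisfies $1/v-1\le\omega/2$. In law, $Z=W+S$, where $W$ and $S$ are independent centred Gaussian sequences with spectral densities $f\wedge R$ and $(f-R)_+$.

First we control $S$. Take the weights of Lemma~\ref{lem:w} for $\omega'=\omega/4$, and put
\[
\Psi=\sum_tw_t|S_t|=\max_{\varsigma\in\{-1,1\}^\ell}\sum_tw_t\varsigma_tS_t .
\]
We have $E\Psi\le1$. For every sign pattern,
\[
\Var\Big(\sum_tw_t\varsigma_tS_t\Big)\le\Var\Big(\sum_tw_t\varsigma_tZ_t\Big)
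\le\sum_{s,t}w_sw_t|\rho(t-s)|\le(1+\omega')\frac{\rho(\ell)}{c_\alpha}.
\]
Since $h\to\infty$ and $(1-\omega')^2/(1+\omega')>1-\omega$, inequality \eqref{eq:borell} gives, for large $\ell$,
\begin{equation}\label{eq:psi}
P\{\Psi>(1-\omega')h\}\le\tfrac12\exp\{-(1-\omega)\lambda\Lambda(\ell)\}.
\end{equation}
Off this event, the set $\{t:|S_t|\le h\}$ has $w$-mass at least $\omega'$. It therefore has at least $c\ell$ elements.

Next we condition on such a path $S$. On $|y|\le\sqrt{2\log\ell}$, the density of $W_0$ is at least $\ell^{-\omega/2}$ times that of $Z_0$. Also $P(|Z_0|>\sqrt{2\log\ell})\le1/\ell$. So whenever $|S_t|\le h$,
\[
P_t:=P(X_t\in B\mid S)\ge\ell^{-\omega/2}(\ell^{-\beta}-\ell^{-1})\ge\tfrac12\ell^{-\beta-\omega/2}.
\]
Apply \eqref{eq:dec}, in which $p$ is fixed, to $f_t(y)=\exp[-\ind\{\chi(y+S_t)\in B\}]$. This yields
\[
E\big(e^{-N_\ell(B)}\mid S\big)\le\prod_t\{1-(1-e^{-p})P_t\}^{1/p}\le\exp(-c\ell^{1-\beta-\omega/2}).
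\]
By Markov's inequality, $P\{N_\ell(B)<\ell^{1-\beta-\omega}\mid S\}\le\exp(-\ell^{1-\beta-\omega})$ for large $\ell$. Since $1-\beta-\omega>\alpha$, this is eventually smaller than the right side of \eqref{eq:psi}. None of the constants depends on $B$.
\end{proof}

\begin{lemma}\label{lem:H}
Suppose that (H) holds.

(i) Let $Z'$ be the series defining $Z_0$, with at most one term deleted. Uniformly in the deleted term, $P(z\le Z'\le z+1)\le C(1+|z|)^{-q-1}$ for all $z\in\R$.

(ii) Let $U_t=Z_t-a_0\eta_t$. For each fixed $\zeta>0$,
\[
P\big(\#\{1\le t\le\ell:|U_t|\le\ell^\zeta\}<\ell/2\big)\le\ell^{1-\kappa q-\zeta q+o(1)}.
\]
\end{lemma}

\begin{proof}
(i) Since $-Z'$ satisfies the same assumptions, it suffices to take $z\ge1$. Put $R=q+1$. By \eqref{eq:fn}, the event that $Z'\ge z$ while all its terms are at most $z/R$ has probability at most $Cz^{-2R}$. For $a_j\neq0$, the density of $a_j\eta_{-j}$ on $(z/R,\infty)$ is at most $C|a_j|^qz^{-q-1}$. Conditioning on the other terms gives
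\[
P(a_j\eta_{-j}>z/R,\ z\le Z'\le z+1)\le C|a_j|^qz^{-q-1}
\]
for every term of $Z'$. Sum over $j$, using $\kappa q>1$.

(ii) Let $\vartheta=\min(1,1/\kappa)$. Choose $q'\in(2,q)$ and $\kappa'<\kappa$ with $\kappa'\vartheta>1/2$. Note that $\kappa'\vartheta<1$. Put $\Psi=\ell^{-1}\sum_{t=1}^\ell|U_t|^\vartheta$. Then $E\Psi\le C$, so for large $\ell$ the event in question implies $\Psi-E\Psi\ge x:=\ell^{\zeta\vartheta}/4$.

Write $\Psi-E\Psi=\sum_{s<\ell}\Upsilon_s$, with $\Upsilon_s=E(\Psi\mid\F_s)-E(\Psi\mid\F_{s-1})$. Replacing $\eta_s$ by an independent copy and using the subadditivity of $|\cdot|^\vartheta$ gives
\[
|\Upsilon_s|\le c_s(|\eta_s|^\vartheta+E|\eta_0|^\vartheta),\qquad
c_s=\frac1\ell\sum_{t=\max(1,s+1)}^\ell|a_{t-s}|^\vartheta\le C(\ell+|s|)^{-\kappa'\vartheta}.
\]
The conditional variances thus sum to at most $C\sum_sc_s^2\le C$. By \eqref{eq:fn} and Markov's inequality of order $q'/\vartheta$, for any fixed $R$,
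\[
P(\Psi-E\Psi\ge x)\le Cx^{-2R}+Cx^{-q'/\vartheta}\sum_sc_s^{q'/\vartheta}
\le C\ell^{-2R\zeta\vartheta}+C\ell^{1-\kappa'q'-\zeta q'}.
\]
Take $R$ large, and then let $q'\uparrow q$ and $\kappa'\uparrow\kappa$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
Since $V$ is bounded, Lemma~\ref{lem:sand} gives $\risk(k)\ge e^{-Ck}$.

If the regimes meet at neither end, there is $z_0$ with $V(\chi(z))\ge c$ for $|z|\ge z_0$. No interval of length $2z_0$ carries more than $1-c$ of the law of $a_0\eta_0$. Hence $P(|Z_t|\ge z_0\mid\F_{t-1})\ge c$, and successive conditioning gives $Ee^{-\mathcal V_{k+1}}\le e^{-ck}$.

Under (G) with $\kappa>1$, the spectral density of $Z$ is bounded. Then \eqref{eq:dec} gives $Ee^{-\mathcal V_{k+1}}\le(Ee^{-pV(X_0)})^{(k+1)/p}\le e^{-ck}$. In both cases Lemma~\ref{lem:sand} finishes the proof.
\end{proof}

By \eqref{eq:chain}, Theorems~\ref{thm:G}--\ref{thm:adapt} follow from a lower bound on $\risk(k)$ and a matching upper bound on $\max_\tau P_\tau(D>2k)$. Replacing $(\eta_t,X_t)$ by $(-\eta_t,1-X_t)$ preserves the assumptions and $\risk(k)$. In the lower bounds we may therefore suppose that $r=r_1\ge1$. We also use $1-\chi(z)\asymp P(Z_0>z)$ and $\chi(z)\asymp P(Z_0\le z)$, which follow from Assumption~\ref{as:cov}.

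\begin{proof}[Proof of Theorem~\ref{thm:G}, and of Theorem~\ref{thm:adapt} under (G)]
\emph{Lower bound.}
Put $\ell=2k+1$, and fix $r'\in(0,r)$ and $\omega\in(0,1)$. Lemma~\ref{lem:reg} gives $V(x)\le C(1-x)^{2r'}$, so $V(\chi(z))\le C\exp(-r'z_+^2)$. For $z\ge0$, a Gaussian integral then gives
\begin{equation}\label{eq:soft}
EV(\chi(Z_0+z))\le CEe^{-r'(Z_0+z)^2}+CP(Z_0<-z)\le C\exp\Big(-\frac{r'z^2}{1+2r'}\Big).
\end{equation}
Let $\lambda=(1-\alpha+\omega)(1+\frac1{2r'})$ and $h=\sqrt{2\lambda\log\ell}$. With the weights of Lemma~\ref{lem:w}, put $U=\sum_tw_tZ_t$ and $\nu=hc_\alpha/\{(1-\omega)\rho(\ell)\}$. Define $\widetilde P$ by
\[
d\widetilde P/dP=\exp(\nu U-\nu^2\Var U/2).
\]
Under $\widetilde P$, each $Z_t$ with $1\le t\le\ell$ is normal with variance one and mean $\nu\sum_sw_s\rho(t-s)\ge h$. By \eqref{eq:soft}, $\widetilde E\mathcal V_\ell\le C\ell^{\alpha-\omega}=o(\Lambda(\ell))$. Jensen's inequality gives
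\[
\log Ee^{-2\mathcal V_\ell}\ge-\frac{\nu^2}2\Var U-2\widetilde E\mathcal V_\ell
\ge-\Big\{\frac{(1+\omega)\lambda}{(1-\omega)^2}+o(1)\Big\}\Lambda(\ell).
\]
Apply Lemma~\ref{lem:sand}, and let $\omega\downarrow0$ and $r'\uparrow r$. We obtain $\limsup\{-\log\risk(k)\}/\Lambda(2k)\le\lambda^*$.

\emph{Upper bound: choice of the informative set.}
Now fix $\lambda\in(0,\lambda^*)$, let $\ell$ be any large integer, and put $h=\sqrt{2\lambda\log\ell}$. We construct $\B$ and $\delta$ for Lemma~\ref{lem:red}, and constants $\beta_1,\beta_2\ge0$, such that
\begin{equation}\label{eq:choice}
\begin{gathered}
\inf_{|z|\le h}P\{\chi(Z_0+z)\in\B\}\ge\ell^{-\beta_1+o(1)},\qquad \delta^{-2}\asymp\ell^{\beta_2},\\
\beta_1+\beta_2<1-\alpha,\qquad\beta_2<(1-\alpha)/3 .
\end{gathered}
\end{equation}
If $r=\infty$, Lemma~\ref{lem:reg}(ii) provides a fixed $\delta$ and a fixed $\delta$-separating dyadic interval $\B$ with closure in $(0,1)$. Its preimage under $\chi$ is a bounded interval. So \eqref{eq:choice} holds with $\beta_1=\lambda$ and $\beta_2=0$.

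If $r<\infty$, choose $r'>r\ge1$ with $2r'\lambda/(1+2r')<1-\alpha$. Put $\zeta=\sqrt\lambda/(1+2r')$, take a dyadic width $d\asymp\ell^{-\zeta^2}$, and set
\[
\B=[d,2d)\cup[1-2d,1-d),\qquad\delta=d^{r'}.
\]
Both intervals are $\delta$-separating by Lemma~\ref{lem:reg}(iii). The set $A=\chi^{-1}([1-2d,1-d))$ has standard normal measure $\asymp d$, and its points are uniformly $(\zeta+o(1))\sqrt{2\log\ell}$. For $z=y\sqrt{2\log\ell}$, uniformly in $0\le y\le\sqrt\lambda$,
\[
P(Z_0+z\in A)=E\big[e^{zZ_0-z^2/2}\ind\{Z_0\in A\}\big]=\ell^{-(y-\zeta)^2+o(1)}.
\]
On this range, $(y-\zeta)^2\le(2r'\zeta)^2$. Negative $z$ is handled in the same way by $[d,2d)$. So we take $\beta_1=4r'^2\zeta^2$ and $\beta_2=2r'\zeta^2$. Then $\beta_1+\beta_2=2r'\lambda/(1+2r')$ and $\beta_2=(\beta_1+\beta_2)/(1+2r')$, which proves \eqref{eq:choice}.

\emph{Upper bound: the counts.}
Fix $0<\omega<(1-\alpha)/24$ with $\alpha+\beta_1+\beta_2+4\omega<1$. Take $\xi=\alpha+\omega$ and a dyadic width $b\asymp\ell^{-(1-\alpha)/4}$. Since $\delta\ge c\ell^{-(1-\alpha)/6}$, we have $b\log\ell=o(\delta)$. When $r<\infty$, also $b\le\delta\le d$ for large $\ell$. Hence Lemma~\ref{lem:red} applies, with $M_\ell\asymp\ell^{\alpha+\omega+\beta_2}$.

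Because $M_\ell=o(\ell^{1-\beta_1-2\omega})$, Lemma~\ref{lem:occ} with $\beta=\beta_1+\omega$ gives
\[
P\{N_\ell(\B)<4M_\ell\}\le\exp\{-(1-\omega)\lambda\Lambda(\ell)\}.
\]
For a cell $B'$, a change of measure and Cauchy--Schwarz give
\[
P\{\chi(Z_0+z)\in B'\}\ge e^{-z^2}P(X_0\in B')^2\ge cb^2e^{-z^2}.
\]
Put $\lambda'=(1-\alpha)/48$ and $\beta'=7(1-\alpha)/12$, and fix an integer $K$ with $\lambda'K^\alpha>\lambda$. For $z^2\le2\lambda'\log(K\ell)$ and large $\ell$, the last bound is at least $(K\ell)^{-\beta'}$. The restrictions on $\omega$ and $\beta_2$ give $M_\ell=o(\ell^{1-\beta'-\omega})$. Lemma~\ref{lem:occ} at length $K\ell$ therefore yields
\[
P\{N_{K\ell}(B')<2M_\ell\}\le\exp\{-(1-\omega)\lambda'\Lambda(K\ell)\}.
\]
There are at most $\ell$ cells, $\Lambda(K\ell)\sim K^\alpha\Lambda(\ell)$, and $\xi>\alpha$. Thus $\Pi_\ell\le3\exp\{-(1-\omega)\lambda\Lambda(\ell)\}$ for large $\ell$. Since $\Lambda(2\ell)-\Lambda(\ell)\to\infty$, Lemma~\ref{lem:red} gives
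\[
\max_\tau P_\tau\{D\ge(1+\omega)\ell\}\le C\exp\{-(1-\omega)\lambda\Lambda(\ell)\},
\qquad\ell_0\le\ell\le\theta n/K.
\]
Take $\ell=\lfloor2k/(1+\omega)\rfloor$, for which $\Lambda(\ell)\sim(1+\omega)^{-\alpha}\Lambda(2k)$. Letting $\omega\downarrow0$ and then $\lambda\uparrow\lambda^*$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:H}, and of Theorem~\ref{thm:adapt} under (H)]
Put $q^*=q$ if the regimes meet at exactly one end, and $q^*=q+1$ if they meet at both. Then $\gamma=\kappa q-1+q/q^*>0$.

\emph{Lower bound.}
Since $\Delta(1)=0$ and $\Delta$ is Lipschitz, Lemmas~\ref{lem:reg}(i) and~\ref{lem:H}(i) give $V(\chi(z))\le C(1+z_+)^{-2q}$. For $Z'$ as in Lemma~\ref{lem:H}(i) and $z\ge1$, it follows that
\[
EV(\chi(Z'+z))\le Cz^{-2q}+CP(Z'<-z/2)\le Cz^{-q}.
\]
If also $\Delta(0)=0$, then $V(\chi(z))\le C(1+|z|)^{-2q}$, and
\[
EV(\chi(Z'+z))\le C\sum_{j\in\mathbb Z}(1+|j|)^{-2q}(1+|j-z|)^{-q-1}\le Cz^{-q-1}.
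\]
The last step splits the sum at $|j|=z/2$ and uses $2q\ge q+1$. In both cases the bound is $Cz^{-q^*}$.

Put $\ell=2k+1$ and
\[
h=\ell^{1/q^*}\Big/\min_{\ell\le j\le3\ell}a_j=\ell^{\kappa+1/q^*+o(1)}.
\]
The $\ell$ events $A_s=\{\eta_s>h\}$, $-2\ell<s\le-\ell$, are independent. Their common probability $p\asymp h^{-q}$ satisfies $\ell p=\ell^{-\gamma+o(1)}\to0$. On $A_s$, we have $a_{t-s}\eta_s\ge\ell^{1/q^*}$ for $1\le t\le\ell$. The remaining terms of $Z_t$ are independent of $\eta_s$. The preceding bounds thus give $E(\mathcal V_\ell\mid A_s)\le C_0$ for a constant $C_0$, and so $P(\mathcal V_\ell\le2C_0\mid A_s)\ge1/2$. By Bonferroni's inequality,
\[
P(\mathcal V_\ell\le2C_0)\ge\tfrac12\ell p-\tfrac12(\ell p)^2=\ell^{-\gamma+o(1)}.
\]
Lemma~\ref{lem:sand} now gives $\risk(k)\ge k^{-\gamma+o(1)}$.

\emph{Upper bound.}
Fix $\xi>0$ so small that $\zeta=(1-3\xi)/q^*$ exceeds $\xi/2$. For a large integer $\ell$, take a dyadic width $b\asymp\ell^{-\xi}$. We let $\B$ be a single cell and put $P_t=P(X_t\in\B\mid\F_{t-1})$.

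If the regimes meet at both ends, let $\B$ be the cell containing a fixed $x_0\in(0,1)$ with $\Delta(x_0)\ne0$. The interval $\chi^{-1}(\B)$ lies in a fixed bounded set. It has length at least $cb$, because $Z_0$ has a bounded density. Hence $P_t\ge cb(1+|U_t|)^{-q-1}$.

If they meet only at $1$, take $\B=[0,b)$; the case of the other end is symmetric. Then $\chi^{-1}(\B)=(-\infty,z_b)$, and Chebyshev's inequality gives $z_b\ge-Cb^{-1/2}\ge-\ell^\zeta$. On $\{|U_t|\le\ell^\zeta\}$, therefore, $P_t\ge P(a_0\eta_0<-2\ell^\zeta)\ge c\ell^{-\zeta q}$.

In both cases, $P_t\ge c\ell^{2\xi-1}$ whenever $|U_t|\le\ell^\zeta$. By Lemma~\ref{lem:reg}(ii), $\B$ is $\delta$-separating for a fixed $\delta$. So Lemma~\ref{lem:red} applies with $K=1$, $\omega=1/2$ and $M_\ell\asymp\ell^\xi$. Successive conditioning shows that
\[
E\exp\Big\{-N_\ell(\B)+(1-e^{-1})\sum_{t=1}^\ell P_t\Big\}\le1 .
\]
Outside the event in Lemma~\ref{lem:H}(ii), $\sum_tP_t\ge c\ell^{2\xi}$. Markov's inequality then gives
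\[
P\{N_\ell(\B)<4M_\ell\}\le\ell^{1-\kappa q-\zeta q+o(1)}+\exp(4M_\ell-c\ell^{2\xi}).
\]
Consequently $\Pi_\ell\le\ell^{-\gamma+3\xi+o(1)}$. As $\xi$ is arbitrarily small, Lemma~\ref{lem:red} shows that for every $\gamma'\in(0,\gamma)$,
\begin{equation}\label{eq:tail}
\max_\tau P_\tau(D\ge x)\le Cx^{-\gamma'}
\end{equation}
for $C\le x\le cn$. By monotonicity and $D\le n$, this extends to all $x\ge1$ after enlarging $C$. Taking $x=2k$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(i) Denote the displayed expression by $k^*$. Then $k^*\to\infty$, $k^*=o(n)$ and $\lambda^*\Lambda(\lfloor2k^*\rfloor)\sim u$. Apply Theorem~\ref{thm:G} at $\lfloor(1\pm\omega)k^*\rfloor$, and use that $\risk$ is nonincreasing.

(ii) For $p<\gamma$, integrate \eqref{eq:tail} with $\gamma'\in(p,\gamma)$ and use $|\widehat\tau-\tau|\le D$. For $p>\gamma$, the maximal $p$th absolute moment of the error of any estimator is at least $k^p\risk(k)$. By Theorem~\ref{thm:H}, this tends to infinity for $k=\lfloor\sqrt n\rfloor$.
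\end{proof}

\end{document}
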